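\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{problem}{Problem VAR}
\renewcommand{\theenumi}{\alph{enumi}}

\title[Existence for Variational Data Assimilation]{A Short Proof of Br\"ocker's Existence Theorem for Variational Data Assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 49J55; Secondary 49J15, 60G35, 86A10}

\begin{document}

\begin{abstract}
When a dynamical model is fitted to data containing white noise, the cost functional includes an integral against a path of infinite variation.
Br\"ocker proved that minimisers exist, path by path, if the integrand is H\"older with exponent above $\frac12$, the other running costs are convex and superlinear in the control, and the control-affine dynamics obey suitable polynomial a priori bounds.
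We give a short, self-contained proof of this theorem with the same range of exponents.
One application of the Cauchy--Schwarz inequality to dyadic Riemann sums yields the convergence, the continuity and the required growth bound of the irregular integral.
The only property of the observations that we use is that their dyadic sums of squared increments grow subexponentially.
\end{abstract}

\maketitle

\section{Introduction and main results}
\label{sec:introduction}

Variational data assimilation reconstructs the history of a dynamical system from measurements.
A control is added to the model equations, and one minimises a cost which penalises both the size of the control and the misfit with the data.
Weakly constrained 4D--VAR in meteorology~\cite{tremolet}, the minimum energy estimator in engineering~\cite{mortensen}, and maximum a posteriori estimation of diffusion paths~\cite{zd87,zd88} are all of this kind.
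If the measurements contain white noise, the misfit involves an integral against a Wiener path, and it is not even obvious that the cost is bounded below.
The main theorem of Br\"ocker~\cite[Thm.~1]{broecker} shows that a minimiser exists under conditions which allow for the quadratic nonlinearities of fluid models.
Our purpose is to give a simpler proof of that theorem.

We adopt the setting of~\cite{broecker}.
Let $I=[0,T]$ with $T>0$, let $E$ be a finite dimensional normed space, and fix $\xi\in E$ and $U\subset E$.
The model consists of functions $f:I\times E\to E$ and $g:I\times E\to L(E,E)$.
A \emph{feasible process} is a pair $(x,u)$ of functions $I\to E$, with $x$ absolutely continuous and $u$ measurable, such that $x(0)=\xi$ and
\begin{equation}\label{equ:state}
\dot x(t)=f(t,x(t))+g(t,x(t))u(t),\qquad u(t)\in U,\qquad\text{for a.a.\ }t\in I.
\end{equation}
We are also given running costs $\phi:I\times E\times U\to\R$ and $\psi:I\times E\to L(\R^d,\R)$, and an observation path $\eta:I\to\R^d$.
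In applications $\eta=\zeta+W$, where $\zeta$ is absolutely continuous and $W$ is a path of the standard Wiener process.

For $n\geq0$ consider the points $t_{n,i}=iT2^{-n}$.
For a function $y$ on $I$ write $\Delta_{n,i}y=y(t_{n,i+1})-y(t_{n,i})$, and put
\[
Q_n(y)=\sum_{i=0}^{2^n-1}\abs{\Delta_{n,i}y}^2,
\qquad
S_n(x)=\sum_{i=0}^{2^n-1}\psi(t_{n,i},x(t_{n,i}))\,\Delta_{n,i}\eta .
\]
The \emph{stochastic costs} are
\begin{equation}\label{equ:stochcosts}
S(x)=\int_I\psi(t,x(t))\:\dd\eta(t):=\lim_{n\to\infty}S_n(x).
\end{equation}
In~\cite{broecker} this is a Young integral, that is, a limit of Riemann sums along arbitrary dissections, so it has the same value.
A feasible process is \emph{admissible} if $t\mapsto\phi(t,x(t),u(t))$ is integrable.

\begin{problem}
Among all admissible processes $(x,u)$, find one that minimises
\[
A(x,u)=\int_I\phi(t,x(t),u(t))\:\dd t+S(x).
\]
\end{problem}

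We write $\norm{\cdot}_r$ for the $L^r$ norm on $I$ and $\norm{\cdot}_\infty$ for the supremum norm.

\begin{hypothesis}\label{hyp:model}
\begin{enumerate}
\item\label{hyp:cont} The functions $f$ and $g$ are continuous.
\item\label{hyp:hoelder} There are $\kappa>\frac12$ and $C_\psi,\alpha\geq0$ such that
\[
\abs{\psi(t,z)-\psi(t',z')}\leq C_\psi(1+R^\alpha)\,(\abs{t-t'}+\abs{z-z'})^\kappa
\]
whenever $t,t'\in I$ and $\abs{z},\abs{z'}\leq R$.
\item\label{hyp:set} The set $U$ is convex and closed.
\item\label{hyp:phi} The function $\phi$ is continuous, and convex in its last argument. There are $r>1$ and $C_\phi,\delta>0$ such that $\phi(t,z,w)\geq C_\phi(\abs{w}^r-\abs{z}^\delta)$ everywhere.
\item\label{hyp:bounds} There are $C_s,C_e,\beta,\gamma\geq0$ such that every feasible process with $\norm{u}_r<\infty$ satisfies
\[
\norm{\dot x}_r\leq C_s(1+\norm{u}_r^\beta),
\qquad
\norm{x}_\infty\leq C_e(1+\norm{u}_r^\gamma).
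\]
The exponents obey
\begin{equation}\label{equ:exponents}
\gamma(\alpha+\kappa-\tfrac12)+\tfrac{\beta}{2}<r
\qquad\text{and}\qquad
\gamma\delta<r.
\end{equation}
\end{enumerate}
\end{hypothesis}

This is Hypothesis~1 of~\cite{broecker}, except that there the bounds in item~\eqref{hyp:bounds} are also imposed on solutions living on a shorter interval.
For the Lorenz'63 system and the other fluid models in~\cite[Sec.~6]{broecker}, one has $r=\beta=2$, $\gamma=1$, $\alpha=0$ and $\kappa\leq1$.
These values show where the difficulty lies.
An estimate of $S(x)$ that is linear in $\norm{\dot x}_r$ has the order $\norm{u}_2^2$, and the deterministic costs need not dominate it.
We will see that a power of $\norm{\dot x}_r$ slightly above $\frac12$ is enough, under the following condition on the observations.

\begin{hypothesis}\label{hyp:obs}
For every $\sigma>0$ we have $\sup_n2^{-\sigma n}Q_n(\eta)<\infty$.
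\end{hypothesis}

Let $X$ be the set of absolutely continuous $x:I\to E$ with $x(0)=\xi$ and $\norm{\dot x}_r<\infty$.
Everything we need to know about the stochastic costs is contained in one lemma.

\begin{lemma}\label{lem:main}
Let $r>1$, and assume Hypotheses~\ref{hyp:model}\eqref{hyp:hoelder} and~\ref{hyp:obs}.
\begin{enumerate}
\item The limit~\eqref{equ:stochcosts} exists for every $x\in X$.
\item For each $\epsilon\in(0,\kappa-\frac12]$ there is a constant $C$ such that, for all $x\in X$,
\[
\abs{S(x)}\leq C\,(1+\norm{x}_\infty)^{\alpha+\kappa-\frac12}\,(1+\norm{\dot x}_r)^{\frac12+\epsilon}.
\]
\item If $x_k,x\in X$, $x_k\to x$ uniformly and $\sup_k\norm{\dot x_k}_r<\infty$, then $S(x_k)\to S(x)$.
\end{enumerate}
\end{lemma}

Under both hypotheses, Problem~VAR is therefore well defined.
Indeed, if $(x,u)$ is admissible, then $x$ is bounded, so $\norm{u}_r<\infty$ by Hypothesis~\ref{hyp:model}\eqref{hyp:phi} and $x\in X$ by Hypothesis~\ref{hyp:model}\eqref{hyp:bounds}.

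\begin{theorem}\label{thm:existence}
Assume Hypotheses~\ref{hyp:model} and~\ref{hyp:obs}.
If an admissible process exists, then Problem~VAR has a solution $(x_*,u_*)$, and $\norm{u_*}_r<\infty$.
\end{theorem}

Section~\ref{sec:existence} contains the proofs of Lemma~\ref{lem:main} and Theorem~\ref{thm:existence}.
In Section~\ref{sec:observations} we check that every observation path allowed in~\cite{broecker} satisfies Hypothesis~\ref{hyp:obs}, which gives the theorem in its original form.

\begin{corollary}[{Br\"ocker~\cite[Thm.~1]{broecker}}]\label{cor:broecker}
Assume Hypothesis~\ref{hyp:model}, and that an admissible process exists.
Let $\eta$ be any continuous path with finite $p$--variation for all $p>2$.
Then Problem~VAR, with the stochastic costs read as a Young integral, has a solution $(x_*,u_*)$, and $\norm{u_*}_r<\infty$.
\end{corollary}

We close the introduction by comparing our argument with earlier work.
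Zeitouni and Dembo~\cite{zd88} remove the irregular integral through integration by parts.
As explained in~\cite{broecker}, this needs a differentiable $\psi$ and stronger growth conditions.
The only proof we know at the present generality is that of~\cite{broecker}.
It bounds the stochastic costs by combining a chain rule and an interpolation inequality for $p$--variation with the Young--Lo\`eve inequality.
It then passes to the limit with a convergence theorem for Young integrals from~\cite{frizvictoir}, and with a semicontinuity theorem and a closure argument from~\cite{clarke}.
We keep the direct method from that proof, as well as Br\"ocker's insight that the estimate must be shared between $\norm{x}_\infty$ and $\norm{\dot x}_r$.
The four results on $p$--variation and Young integrals are replaced by the single elementary inequality~\eqref{equ:key}.
It exhibits $S$ as a geometrically convergent series, each term of which depends on finitely many values of $x$.
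Growth and continuity can then be read off together, and the two occurrences of $\frac12$ in~\eqref{equ:exponents} come from the square root in the Cauchy--Schwarz inequality.

The devices we use are classical.
Comparing successive dyadic sums is how the sewing lemma is proved in~\cite{fdlp,fdlpm}.
There, each subinterval is estimated separately in terms of its length, whereas we estimate all subintervals of one level together.
Sums of squared increments along a fixed sequence of dissections are the basis of F\"ollmer's pathwise calculus~\cite{foellmer}.
The last step in the proof of Theorem~\ref{thm:existence} is the standard argument with the lemmas of Mazur and Fatou (see~\cite{berkovitz}, \cite{cesari} and \cite[Ch.~VIII]{ekelandtemam}), which is short enough here to be given in full.
The maximum principle and the uniqueness results of~\cite{broecker} are not discussed.

\section{Proof of the existence theorem}
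\label{sec:existence}

The letter $C$ denotes constants which may depend on the data of the problem, including $\eta$, and on $\epsilon$, but not on $x$, $u$ or $n$.
We put $\rho=1-\frac1r>0$.
By H\"older's inequality, every $x\in X$ satisfies
\begin{equation}\label{equ:modulus}
\abs{x(t)-x(s)}\leq\abs{t-s}^{\rho}\,\norm{\dot x}_r.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Fix $\epsilon\in(0,\kappa-\frac12]$, $x\in X$ and $n\geq1$.
Write
\[
y(t)=\psi(t,x(t)),\qquad R=1+\norm{x}_\infty,\qquad V=1+\norm{\dot x}_r.
\]
When an interval $[a,c]$ is split at its midpoint $b$, the left point Riemann sum of $y$ against $\eta$ changes by $(y(b)-y(a))(\eta(c)-\eta(b))$.
Hence, by Cauchy--Schwarz,
\begin{equation}\label{equ:cs}
\abs{S_n(x)-S_{n-1}(x)}
=\Bigl\lvert\sum_{j=0}^{2^{n-1}-1}\Delta_{n,2j}y\;\Delta_{n,2j+1}\eta\Bigr\rvert
\leq\sqrt{Q_n(y)\,Q_n(\eta)}.
\end{equation}
The numbers $\omega_i=T2^{-n}+\abs{\Delta_{n,i}x}$ satisfy
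\[
\omega_i\leq CR,\qquad
\omega_i\leq C\,2^{-\rho n}V,\qquad
\sum_i\omega_i\leq T+\norm{\dot x}_1\leq CV,
\]
where the second bound comes from~\eqref{equ:modulus}.
Hypothesis~\ref{hyp:model}\eqref{hyp:hoelder} gives $\abs{\Delta_{n,i}y}\leq CR^\alpha\omega_i^\kappa$.
We split $\omega_i^{2\kappa}$ into three factors and apply one of the three bounds to each.
As $R\geq1$, this yields
\[
Q_n(y)\leq CR^{2\alpha}\sum_i\omega_i^{2\kappa-1-2\epsilon}\cdot\omega_i^{2\epsilon}\cdot\omega_i
\leq C\,2^{-2\epsilon\rho n}\,R^{2\alpha+2\kappa-1}\,V^{1+2\epsilon}.
\]
Since $Q_n(\eta)\leq C\,2^{\epsilon\rho n}$ by Hypothesis~\ref{hyp:obs}, the estimate~\eqref{equ:cs} becomes
\begin{equation}\label{equ:key}
\abs{S_n(x)-S_{n-1}(x)}\leq C\,2^{-\epsilon\rho n/2}\,R^{\alpha+\kappa-\frac12}\,V^{\frac12+\epsilon}.
\end{equation}
The initial term $S_0(x)=\psi(0,\xi)(\eta(T)-\eta(0))$ does not depend on $x$, so summing over $n$ proves items~(a) and~(b).
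Each $S_n$ is continuous in the supremum norm, and by~\eqref{equ:key} we have $S_n\to S$ uniformly on any subset of $X$ on which $R$ and $V$ are bounded.
This proves item~(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
\emph{Step 1: minimising sequences are bounded.}
By~\eqref{equ:exponents}, we can choose $\epsilon\in(0,\kappa-\frac12]$ so small that
\[
\theta:=\gamma(\alpha+\kappa-\tfrac12)+\beta(\tfrac12+\epsilon)<r.
\]
For every admissible process, Hypothesis~\ref{hyp:model}(\ref{hyp:phi},\ref{hyp:bounds}) and Lemma~\ref{lem:main}(b) give
\[
A(x,u)\geq C_\phi\norm{u}_r^r-C(1+\norm{u}_r)^{\gamma\delta}-C(1+\norm{u}_r)^{\theta}.
\]
The right hand side is bounded below and tends to infinity with $\norm{u}_r$.
As an admissible process exists, the infimum $m$ of $A$ is finite, and $\norm{u_k}_r$ is bounded along a minimising sequence $(x_k,u_k)$.
By Hypothesis~\ref{hyp:model}\eqref{hyp:bounds}, so are $\norm{x_k}_\infty$ and $\norm{\dot x_k}_r$.

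\emph{Step 2: passage to a limit.}
By~\eqref{equ:modulus}, the Arzel\`a--Ascoli theorem and the reflexivity of $L^r$, we may pass to a subsequence along which $x_k\to x_*$ uniformly and $u_k\to u_*$ weakly in $L^r$.
The functions $f(\cdot,x_k(\cdot))$ and $g(\cdot,x_k(\cdot))$ then converge uniformly, so the identity
\[
x_k(t)=\xi+\int_0^t\bigl\{f(s,x_k(s))+g(s,x_k(s))u_k(s)\bigr\}\:\dd s
\]
passes to the limit for each $t$.
Thus $(x_*,u_*)$ solves the differential equation in~\eqref{equ:state}, and $x_*\in X$.
With $\phi_k(t)=\phi(t,x_k(t),u_k(t))$, Lemma~\ref{lem:main}(c) shows that
\begin{equation}\label{equ:limit}
\int_I\phi_k(t)\:\dd t=A(x_k,u_k)-S(x_k)\longrightarrow m-S(x_*).
\end{equation}

\emph{Step 3: the limit is admissible and optimal.}
By Mazur's lemma, there are finite convex combinations $v_n=\sum_{k\geq n}\lambda_{nk}u_k$ with $\norm{v_n-u_*}_r\leq2^{-n}$.
In particular $v_n\to u_*$ almost everywhere.
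Using the same weights, put $\Phi_n=\sum_{k\geq n}\lambda_{nk}\phi_k$.
For almost every $t$ we have $v_n(t)\to u_*(t)$ and $u_k(t)\in U$ for all $k$.
Fix such a $t$.
Then $u_*(t)\in U$ by Hypothesis~\ref{hyp:model}\eqref{hyp:set}, and we claim that
\begin{equation}\label{equ:pointwise}
\phi(t,x_*(t),u_*(t))\leq\liminf_{n\to\infty}\Phi_n(t).
\end{equation}
Let $\ell:E\to\R$ be affine with $\ell<\phi(t,x_*(t),\cdot)$ on $U$.
Then for all large $k$,
\[
\ell(w)\leq\phi(t,x_k(t),w)\qquad\text{for all }w\in U.
\]
Indeed, outside a sufficiently large closed ball this holds for every $k$, by the superlinear lower bound in Hypothesis~\ref{hyp:model}\eqref{hyp:phi}.
The part of $U$ inside the ball is compact, and there $\phi(t,x_k(t),\cdot)\to\phi(t,x_*(t),\cdot)$ uniformly.
Taking $w=u_k(t)$ and averaging, we get $\ell(v_n(t))\leq\Phi_n(t)$ for large $n$, and so $\ell(u_*(t))\leq\liminf_n\Phi_n(t)$.
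By the separation theorem, a continuous convex function on a closed convex set is the supremum of the affine functions lying strictly below it.
This proves~\eqref{equ:pointwise}.

By Hypothesis~\ref{hyp:model}\eqref{hyp:phi}, the measurable functions $\Phi_n$ and $\phi(\cdot,x_*(\cdot),u_*(\cdot))$ are bounded below by a common constant.
Fatou's lemma, \eqref{equ:pointwise} and~\eqref{equ:limit} now give
\[
\int_I\phi(t,x_*(t),u_*(t))\:\dd t\leq\liminf_{n\to\infty}\int_I\Phi_n(t)\:\dd t=m-S(x_*).
\]
Hence $(x_*,u_*)$ is admissible and $A(x_*,u_*)\leq m$.
It is therefore a minimiser, and $u_*\in L^r$ by construction.
\end{proof}

\section{Observations with white noise}
\label{sec:observations}

Recall that the $p$--variation $[\eta]_p$ is the supremum of $(\sum_i\abs{\eta(t_{i+1})-\eta(t_i)}^p)^{1/p}$ over all dissections of $I$.
After discarding a null set, \cite[Sec.~2]{broecker} takes the observation paths to be the continuous functions with $[\eta]_p<\infty$ for all $p>2$.

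\begin{proof}[Proof of Corollary~\ref{cor:broecker}]
H\"older's inequality gives $Q_n(\eta)\leq2^{n(1-2/p)}[\eta]_p^2$ for every $p>2$, so Hypothesis~\ref{hyp:obs} holds.
The Young integral is by definition the limit of the Riemann sums along any sequence of dissections with vanishing mesh, so it equals $S(x)$.
Now apply Theorem~\ref{thm:existence}.
\end{proof}

The formulation in~\cite{broecker} presupposes that the Young integral exists.
This is Young's theorem~\cite{young}: the Riemann sums of $y$ against $\eta$ converge if both paths are continuous and $[y]_q,[\eta]_p<\infty$ with $\frac1p+\frac1q>1$.
It applies to $y=\psi(\cdot,x(\cdot))$ for every absolutely continuous $x$, with $q=\max\{1,1/\kappa\}<2$.
Consequently the feasible processes of finite cost, which are the admissible ones in~\cite{broecker}, are exactly our admissible processes.
Young's theorem plays no part in Section~\ref{sec:existence}.

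For $\eta=\zeta+W$, one can also verify Hypothesis~\ref{hyp:obs} without any result on the regularity of Wiener paths.
The expectation of $Q_n(W)$ equals $d\cdot T$ for every $n$.
Hence, almost surely, $\sum_n2^{-\sigma n}Q_n(W)<\infty$ for all rational $\sigma>0$.
It remains to note that $Q_n(\eta)\leq2\norm{\dot\zeta}_1^2+2Q_n(W)$.

Finally, Hypothesis~\ref{hyp:obs} is strictly weaker than the $p$--variation condition, even for continuous paths.
Take $T=d=1$, and define $\eta(0)=0$ and $\eta(2^{-s})=\sin(\pi s)/\log(2+s)$ for $s\geq0$.
This path vanishes at $2^{-n}$ and has total variation $O(n)$ on $[2^{-n},1]$, so $Q_n(\eta)=O(n^2)$.
On the other hand, $[\eta]_p^p\geq\sum_{j\geq0}(\log(j+\frac52))^{-p}=\infty$ for every $p\geq1$.

\begin{thebibliography}{99}

\bibitem{berkovitz}
L.~D. Berkovitz, \emph{Lower semicontinuity of integral functionals}, Trans. Amer. Math. Soc. \textbf{192} (1974), 51--57.

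\bibitem{broecker}
J.~Br\"ocker, \emph{Existence and uniqueness for variational data assimilation in continuous time}, arXiv:1805.09269 (2018).

\bibitem{cesari}
L.~Cesari, \emph{Optimization---Theory and Applications}, Springer, New York, 1983.

\bibitem{clarke}
F.~Clarke, \emph{Functional Analysis, Calculus of Variations and Optimal Control}, Springer, London, 2013.

\bibitem{ekelandtemam}
I.~Ekeland and R.~Temam, \emph{Convex Analysis and Variational Problems}, North-Holland, Amsterdam, 1976.

\bibitem{fdlp}
D.~Feyel and A.~de~La~Pradelle, \emph{Curvilinear integrals along enriched paths}, Electron. J. Probab. \textbf{11} (2006), 860--892.

\bibitem{fdlpm}
D.~Feyel, A.~de~La~Pradelle and G.~Mokobodzki, \emph{A non-commutative sewing lemma}, arXiv:0706.0202 (2007).

\bibitem{foellmer}
H.~F\"ollmer, \emph{Calcul d'It\^o sans probabilit\'es}, S\'eminaire de Probabilit\'es XV, Lecture Notes in Math. 850, Springer, Berlin, 1981, 143--150.

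\bibitem{frizvictoir}
P.~K. Friz and N.~B. Victoir, \emph{Multidimensional Stochastic Processes as Rough Paths}, Cambridge University Press, 2010.

\bibitem{mortensen}
R.~E. Mortensen, \emph{Maximum-likelihood recursive nonlinear filtering}, J. Optim. Theory Appl. \textbf{2} (1968), 386--394.

\bibitem{tremolet}
Y.~Tr\'emolet, \emph{Accounting for an imperfect model in 4D-Var}, Quart. J. Roy. Meteorol. Soc. \textbf{132} (2006), 2483--2504.

\bibitem{young}
L.~C. Young, \emph{An inequality of the H\"older type, connected with Stieltjes integration}, Acta Math. \textbf{67} (1936), 251--282.

\bibitem{zd87}
O.~Zeitouni and A.~Dembo, \emph{A maximum a posteriori estimator for trajectories of diffusion processes}, Stochastics \textbf{20} (1987), 221--246.

\bibitem{zd88}
O.~Zeitouni and A.~Dembo, \emph{An existence theorem and some properties of maximum a posteriori estimators of trajectories of diffusions}, Stochastics \textbf{23} (1988), 197--218.

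\end{thebibliography}
\end{document}
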